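# The Number of Test Points in Coercivity Conditions for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical coercivity condition for the Variational Inequality Problem uses one fixed test point, while the conditions known to be necessary let this point vary. We ask how many fixed test points are needed for an upper hemicontinuous, pseudomonotone operator with $w^*$-compact convex values and a non-empty, weakly compact solution set. If the closed convex domain is weakly locally compact and its lineality space has dimension $\ell$, then $\ell+1$ points suffice, and a monotone operator needs exactly one more than the dimension of its space of skew directions. On every other closed convex subset of a Banach space, some monotone operator admits no finite set of test points. On the whole of $\mathbb R^n$, $n$ points suffice unless the operator is, up to positive factors, an invertible skew-symmetric affine map.

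**Key words:** Variational Inequalities, coercivity, pseudomonotonicity, skew-symmetric operators.

## 1 Introduction

The classical existence theorems for Variational Inequalities on an unbounded set $K$ assume that there is a single point $y\in K$ such that $(Tx,x-y)$ is positive, or grows at least linearly, for all distant $x\in K$ (see [11], [15], [8, Section 2.2]). This is not necessary for the solution set to be non-empty and bounded, as the rotation of the plane by a right angle shows. Following Crouzeix [5], Daniilidis and Hadjisavvas [6] proved that for pseudomonotone operators in reflexive spaces coercivity does become necessary, once the test point $y$ may depend on $x$ and range over a weakly compact set. Later characterizations for quasimonotone operators [2], equilibrium problems [3] and maximal monotone inclusions [18] also use a variable test point. It is thus natural to ask how much of this freedom is really used: how many test points does coercivity need? To our knowledge, this number has not been studied.

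Some upper bounds follow from known results. For $K=\mathbb R^n$, Crouzeix's criterion and Steinitz's theorem on positive spanning sets give $2n$ points. For maximal monotone operators, the near convexity of the range [16, Chapter 12] gives $n+1$. One point suffices for strictly feasible problems. Strict feasibility is known to be necessary for continuous pseudomonotone maps on pointed cones of $\mathbb R^n$ [8, Section 2.4]; the infinite-dimensional versions in [12], [13] assume that generalized monotonicity is stable under perturbations.

In this article we answer the question for upper hemicontinuous, pseudomonotone operators with $w^*$-compact convex values and a non-empty, weakly compact solution set. When $K$ is weakly locally compact, in particular in finite dimensions, we show that $\ell+1$ points suffice, where $\ell$ is the dimension of the lineality space of $K$. For monotone operators on such sets we find the exact number. It follows that the classical one-point condition, even with linear growth, is then necessary unless the operator has a "skew direction", such as the multiplier of a linear equality constraint. When $K$ is not weakly locally compact, finitely many points do not always suffice. Finally, we identify the operators on $\mathbb R^n$ that need $n+1$ points. As a consequence, the bound $\ell+1$ is attained on every weakly locally compact $K$ except the affine spaces of odd dimension.

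## 2 Test sets of the Variational Inequality Problem

Let $X$ be a real Banach space, with duality pairing $(x^*,x)$, and let $K\subseteq X$ be non-empty, closed and convex. We write $L=\{d: K+\mathbb Rd\subseteq K\}$ for its lineality space and $\ell=\dim L$. The letter $c$ stands for a constant which may change from line to line.

All operators $T:K\to2^{X^*}$ are assumed to have non-empty, $w^*$-compact, convex values, to be upper hemicontinuous (that is, $w^*$-upper semicontinuous on line segments), and to be pseudomonotone: for $x^*\in T(x)$ and $y^*\in T(y)$,

$$(x^*,y-x)\ge0\ \Rightarrow\ (y^*,y-x)\ge0. \tag{1}$$

By contraposition, (1) also holds with both inequalities strict. The operator is monotone if always $(y^*-x^*,y-x)\ge0$.

For a closed convex set $C\subseteq K$, let $S(C)$ be the solution set of the Variational Inequality Problem on $C$, that is, the set of $x\in C$ such that

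$$\forall y\in C,\ \exists x^*\in T(x):\ (x^*,y-x)\ge0.$$

We put $S=S(K)$ and denote by $\mathcal P(K)$ the class of operators for which $S$ is non-empty and weakly compact. The three coercivity conditions of [6] ask for a weakly compact convex set $A\subseteq K$ such that, respectively,

$$\forall x\in K\setminus A,\ \forall x^*\in T(x),\ \exists y\in A:\ (x^*,x-y)>0 \tag{C1}$$

$$\forall x\in K\setminus A,\ \exists y\in A,\ \forall x^*\in T(x):\ (x^*,x-y)>0 \tag{C2}$$

$$\forall x\in K\setminus A,\ \exists y\in A,\ \exists y^*\in T(y):\ (y^*,x-y)>0 \tag{C3}$$

We shall use the following facts [6, Proposition 1, Remarks 2 and 3, Theorem 4].

**Proposition 1** *Let $C\subseteq K$ be non-empty, closed and convex.*

*(i) A point $x\in C$ belongs to $S(C)$ if and only if some $x^*\in T(x)$ satisfies $(x^*,y-x)\ge0$ for all $y\in C$.*

*(ii) A point $x\in C$ belongs to $S(C)$ if and only if $(y^*,y-x)\ge0$ for all $y\in C$, $y^*\in T(y)$. In particular, $S(C)$ is closed and convex.*

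*(iii) If one of (C1), (C2), (C3) holds on $C$, then $S(C)$ is non-empty and weakly compact.*

For a non-empty finite set $F\subseteq K$, define

$$W(F)=\{x\in K:\ \exists x^*\in T(x),\ \forall y\in F:\ (x^*,x-y)\le0\}.$$

We call $F$ a *test set* if $W(F)$ is relatively weakly compact. We denote by $\kappa(T)$ the least cardinality of a test set, with $\kappa(T)=\infty$ if there is none.

**Remark 2** *By Krein's theorem, $F$ is a test set exactly when (C1) holds for some $A\supseteq F$ with $y$ always chosen in $F$. By the minimax theorem, this is the same as (C2) with $y$ chosen in the convex hull $co\,F$. Thus $\kappa(T)=1$ is the classical one-point condition, and $\kappa(T)<\infty$ implies $T\in\mathcal P(K)$.*

Suppose that some point of $K$ has a weakly compact neighbourhood in the relative weak topology of $K$. Dilating a basic neighbourhood about this point, we obtain a continuous linear map $Q:X\to\mathbb R^m$ such that

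$$\{x\in K:\|Qx\|\le r\}\ \text{ is weakly compact for every } r. \tag{2}$$

Hence $K$ is weakly locally compact if and only if (2) holds for some $Q$. In that case the bounded subsets of $K$ are relatively weakly compact. The next lemma is essentially known (the case of cones goes back to Klee [14]); we prove it in the form we need.

**Lemma 3** *If $K$ is weakly locally compact, then $\ell<\infty$ and there is $a\in X^*$, vanishing on $L$, such that*

$$\operatorname{dist}(x,L)\le(a,x)+c,\quad\forall x\in K. \tag{3}$$

**Proof:** Assume $0\in K$. By (2), $Q$ is injective on $L$, so $\ell<\infty$. Let $Z$ be a closed complement of $L$, let $\pi$ be the projection onto $Z$ along $L$, and put $C=K\cap Z=\pi(K)$. Then $C$ contains no line, and the set $\Sigma=\{d:\mathbb R_+d\subseteq C,\ \|Qd\|=1\}$ is weakly compact.

If $d\in\Sigma$, then $-td\notin C$ for some $t>0$. By separation, some functional is bounded below on $C$ and positive at $d$. Such functionals are non-negative on $\Sigma$, so by compactness a finite sum $b$ of them is positive on $\Sigma$ (take $b=0$ if $\Sigma=\emptyset$).

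The set $\{x\in C:(b,x)\le1\}$ is bounded. Otherwise it would contain points $x_k$ with $\|Qx_k\|\to\infty$, and a weak cluster point $d$ of $x_k/\|Qx_k\|$ would satisfy $d\in\Sigma$ and $(b,d)\le0$. Hence, for some $R$ and all $x\in C$, we have $\|x\|\le R\max\{1,(b,x)\}\le R(b,x)+c$. Take $a=R\,b\circ\pi$. ■

**Remark 4** *Let $K$ be weakly locally compact. By (3), a subset of $K$ is bounded whenever $a$ and finitely many functionals separating the points of $L$ are bounded on it. Also, if $g$ is a maximum of finitely many continuous affine functions and all the sets $\{x\in K:g(x)\le r\}$ are bounded, then by convexity $g(x)\ge\varepsilon\|x\|-c$ on $K$ for some $\varepsilon>0$.*

Test points will be produced by solving the problem on the part of $K$ lying in a half-space.

**Lemma 5** *Let $p\in X^*$, $t<\sup_Kp$, $K_t=\{y\in K:(p,y)\ge t\}$ and $x\in K_t$.*

*(i) If $(y^*,y-x)\ge0$ whenever $y\in K$, $(p,y)>t$ and $y^*\in T(y)$, then $x\in S(K_t)$.*

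*(ii) If $x\in S(K_t)\setminus S$, then there are $x^*\in T(x)$ and $\lambda>0$ such that $(x^*,y-x)\ge\lambda(p,y-x)$ for all $y\in K$.*

**Proof:** (i) Let $y\in K$ with $(p,y)>t$. The hypothesis applies to every point of the segment $(x,y]$, so upper hemicontinuity gives $\max_{x^*\in T(x)}(x^*,y-x)\ge0$. Such points $y$ are dense in $K_t$ and $T(x)$ is bounded, so this inequality holds for all $y\in K_t$.

(ii) Choose $x^*\in T(x)$ with $(x^*,y-x)\ge0$ on $K_t$. Since Slater's condition holds, the multiplier rule gives $\lambda\ge0$ with

$$(x^*,y-x)\ge\lambda\big((p,y)-t\big)\ge\lambda(p,y-x),\quad\forall y\in K.$$

As $x\notin S$, we have $\lambda>0$. ■

**Proposition 6** *Let $K$ be weakly locally compact and $T\in\mathcal P(K)$. For every $p\in X^*$ there are $y\in K$, $y^*\in T(y)$ and $\lambda>0$ such that*

$$(y^*,x-y)\ge\lambda(p,x)-c,\quad\forall x\in K.$$

**Proof:** If $p$ is bounded above on $K$, take $y\in S$ and $y^*$ as in Proposition 1(i). Otherwise, by Lemma 5(ii), it suffices to find $t$ with $S(K_t)\not\subseteq S$.

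Let $s=\max_Sp$. We may suppose that $S(K_s)\subseteq S$. Then $S(K_s)=S\cap K_s$ is non-empty and weakly compact. Take $Q$ as in (2) and $r$ such that $\|Qx\|<r$ on $S(K_s)$. By Lemma 5(i), the weakly compact set $\Gamma=\{x\in K_s:\|Qx\|=r\}$ is covered by finitely many sets

$$\{x:(y_j^*,x-y_j)>0\},\quad j=1,\dots,k,$$

where $k\ge1$, $y_j\in K$, $(p,y_j)>s$ and $y_j^*\in T(y_j)$. The closed convex set $P=\{x\in K_s:(y_j^*,x-y_j)\le0,\ \forall j\}$ contains $S(K_s)$ and misses $\Gamma$. Hence $\|Qx\|<r$ on $P$, and $P$ is weakly compact.

Put $t=\min_j(p,y_j)>s$. Then (C3) holds on $K_t$ with $A=co\big((P\cap K_t)\cup\{y_1,\dots,y_k\}\big)$. By Proposition 1(iii), $S(K_t)\neq\emptyset$, and this set is disjoint from $S$ because $t>s$. ■

We can now show that even the strongest of the three conditions needs only $\ell+1$ points, with one value of $T$ at each.

**Theorem 7** *Let $K$ be weakly locally compact and $T\in\mathcal P(K)$. Then there are $y_0,\dots,y_\ell\in K$, $y_i^*\in T(y_i)$ and $\varepsilon>0$ such that*

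$$\max_{0\le i\le\ell}(y_i^*,x-y_i)\ge\varepsilon\|x\|-c,\quad\forall x\in K. \tag{4}$$

*In particular, $\kappa(T)\le\ell+1$.*

**Proof:** Choose $b_0,\dots,b_\ell\in X^*$ which have sum zero and separate the points of $L$. Apply Proposition 6 to each $a+b_i$ to obtain $y_i$ and $y_i^*$, and let $g(x)$ be the left side of (4).

On a set $\{x\in K:g(x)\le r\}$ the functionals $a+b_i$ are bounded above, and so is their mean $a$. Since $a$ is bounded below on $K$, each $b_i$ is bounded above on this set. As their sum is zero, they are all bounded there. Remark 4 now gives (4). By (1) we have $g\le0$ on $W(\{y_0,\dots,y_\ell\})$, so this set is bounded. ■

**Remark 8** *Fewer pairs $y_i,y_i^*$ never suffice in (4): if $\ell\ge1$, any $\ell$ functionals are simultaneously non-positive on some ray of $L$. When $K$ is a cone and $\ell=0$, (4) says that $(y_0^*,x)\ge\varepsilon\|x\|$ on $K$. This is strict feasibility, obtained here without a stability assumption.*

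## 3 The monotone case

We call $d\in L$ a *skew direction* of $T$ if there is an affine function $\Lambda_d:K\to\mathbb R$, constant on the lines parallel to $d$, such that

$$(x^*,d)=\Lambda_d(x),\quad\forall x\in K,\ \forall x^*\in T(x). \tag{5}$$

Continuity of $\Lambda_d$ is not required. The set of skew directions will be denoted by $N(T)$.

The sets $D(y)$ in the next proof are sections of the domain of Fitzpatrick's function [9]; the inequality defining them already occurs in Brezis and Haraux [4]. For affine operators, a link between this domain and skew subspaces appears in Svaiter [17].

**Theorem 9** *Let $K$ be weakly locally compact and let $T\in\mathcal P(K)$ be monotone. Then $N(T)$ is a subspace of $L$ and*

$$\kappa(T)=1+\dim N(T).$$

*Moreover, there are a test set $F$ of this cardinality and $\varepsilon>0$ such that*

$$\max_{y\in F}(x^*,x-y)\ge\varepsilon\|x\|-c,\quad\forall x\in K,\ \forall x^*\in T(x). \tag{6}$$

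**Proof:** After a translation we have $0\in S$. Then $L\subseteq K$, some element of $T(0)$ vanishes on $L$, and

$$(x^*,x)\ge0,\quad\forall x\in K,\ \forall x^*\in T(x). \tag{7}$$

The vectors $d\in L$ for which (5) holds with some affine $\Lambda_d$ form a subspace. For such $d$ we have $\Lambda_d(0)=0$, so $\Lambda_d$ extends to a linear function on the span of $K$, which depends linearly on $d$. The quadratic form $d\mapsto\Lambda_d(d)$ is non-negative by (7), and $N(T)$ is its zero set. Thus $N(T)$ is a subspace; let $\nu$ be its dimension.

*The lower bound.* Let $F\subseteq K$ be non-empty with at most $\nu$ elements. The linear map $d\mapsto(\Lambda_d(y))_{y\in F}$ from $N(T)$ to $\mathbb R^F$ is either non-injective or onto. Hence some non-zero $d\in N(T)$ satisfies $\Lambda_d(y)\le0$ for all $y\in F$.

Let $C=co(F\cup\{d\})$, and let $u\in X^*$ agree with $\Lambda_d$ on the span of $C$. By (5), (7) and $\Lambda_d(d)=0$,

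$$(y^*+u,y-d)=(y^*,y)\ge0,\quad\forall y\in C,\ \forall y^*\in T(y).$$

Proposition 1, applied to the monotone operator $T+u$ on $C$, gives $d^*\in T(d)$ such that

$$(d^*,d-y)\le(u,y-d)=\Lambda_d(y)\le0,\quad\forall y\in F.$$

So $d\in W(F)$. The same applies to all positive multiples of $d$, so $F$ is not a test set. Thus $\kappa(T)\ge\nu+1$.

*The upper bound.* For $y\in K$, let $D(y)$ be the set of all $p\in X^*$ for which there is a constant $c$ with

$$(x^*,x-y)\ge(p,x)-c,\quad\forall x\in K,\ \forall x^*\in T(x).$$

Clearly

$$sD(y)+(1-s)D(z)\subseteq D(sy+(1-s)z),\quad 0\le s\le1. \tag{8}$$

By monotonicity, $T(y)\subseteq D(y)$. By (7), $D(0)$ contains every functional which is bounded above on $K$. By Proposition 6 and monotonicity,

$$\forall p\in X^*,\ \exists z\in K,\ \exists\lambda>0:\ \lambda p\in D(z). \tag{9}$$

Let $V$ be the set of all $p\in X^*$ such that both $\theta p$ and $-\theta p$ lie in $D(y)$, for some $y\in K$ and $\theta>0$. By (8), $V$ is a subspace. We claim that

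$$D(y)-D(y)\subseteq V,\quad\forall y\in K. \tag{10}$$

Indeed, given $p,q\in D(y)$, choose $z$ and $\lambda>0$ with $-\lambda(p+q)/2\in D(z)$. Taking $s=\lambda/(1+\lambda)$ in (8), we get $\pm s(p-q)/2\in D(sy+(1-s)z)$.

If $p$ vanishes on $L$, then by (3) both $p-\|p\|a$ and $-\|p\|a$ are bounded above on $K$, so $p\in V$ by (10). Since $L$ is finite-dimensional, it follows that $V$ is the annihilator of some subspace $N$ of $L$.

We show that $N\subseteq N(T)$. Let $d\in N$. By (10), $(p,d)$ takes a single value $\Lambda(y)$ as $p$ ranges over $D(y)$. By (8) the function $\Lambda$ is affine, and (5) holds with $\Lambda_d=\Lambda$. It remains to prove that $\Lambda(d)=0$. The closed sets

$$E_j=\{x\in K:(y^*,y-x)\ge-j\|y-x\|,\ \forall y\in K,\ \forall y^*\in T(y)\},\quad j\in\mathbb N,$$

cover $K$, by monotonicity. Taking $y=x\pm d$, we see that $|\Lambda|\le\Lambda(d)+j\|d\|$ on $E_j$. By Baire's theorem, $\Lambda$ is bounded on a non-empty, relatively open subset of $K$. Being affine, it satisfies $|\Lambda(x)|\le c(1+\|x\|)$ on $K$.

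Let $p\in X^*$ agree with $\Lambda$ on $L$. Then $\Lambda-p$ is invariant under translations by $L$, so $\Lambda(x)-(p,x)\le\gamma(1+\operatorname{dist}(x,L))$ on $K$ for some $\gamma>0$. The functional $q=p+\gamma a$ agrees with $\Lambda$ on $L$, and $\Lambda\le q+c$ on $K$ by (3). Using (7), we obtain

$$(x^*,x-d)\ge-\Lambda(x)\ge-(q,x)-c,\quad\forall x\in K,\ \forall x^*\in T(x).$$

Thus $-q\in D(d)$. By the definition of $\Lambda$, this gives $\Lambda(d)=(-q,d)=-\Lambda(d)$. Hence $\Lambda(d)=0$, as required.

Now let $k=\dim N\le\nu$. Choose $q_0,\dots,q_k\in X^*$ which have sum zero and separate the points of $N$. By (9), there are $z_i\in K$ and $\lambda_i>0$ with $\lambda_iq_i\in D(z_i)$. Choose also $v_1,\dots,v_m\in V$, with $v_1=a$, whose common kernel in $L$ is $N$. Averaging the points associated with the $v_j$ in the definition of $V$ and using (8), we find $z\in K$ and $\theta>0$ with $\pm\theta v_j\in D(z)$ for all $j$. Put $y_i=(z+z_i)/2$. By (8), for all $x\in K$ and $x^*\in T(x)$,

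$$2\max_i(x^*,x-y_i)\ge g(x)-c,\quad\text{where }\ g(x)=\max_i\lambda_i(q_i,x)+\theta\max_j|(v_j,x)|.$$

Both terms of $g$ are non-negative, so all the $q_i$ and $v_j$ are bounded on each sublevel set of $g$. These functionals include $a$ and separate the points of $L$. By Remark 4, (6) holds with $F=\{y_0,\dots,y_k\}$. Therefore $\nu+1\le\kappa(T)\le k+1\le\nu+1$. ■

Together with Remark 2, this tells exactly when the classical condition holds.

**Corollary 10** *Let $K$ be weakly locally compact and let $T$ be monotone and upper hemicontinuous, with non-empty, $w^*$-compact, convex values. The following are equivalent:*

*(i) There is $y\in K$ such that $(x^*,x-y)>0$ for all $x\in K$ of large norm and all $x^*\in T(x)$.*

*(ii) There are $y\in K$ and $\varepsilon>0$ such that $(x^*,x-y)\ge\varepsilon\|x\|-c$ for all $x\in K$, $x^*\in T(x)$.*

*(iii) $S$ is non-empty and bounded, and $T$ has no non-zero skew direction.*

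**Remark 11** *For an affine operator $T(x)=Mx+q$ we have $N(T)=\{d\in L:(Md,d)=0\}$. As a second example, consider the minimization of a differentiable, strictly convex function $f$ on $\mathbb R^n$ under $m$ linear equations $Bx=b$. The optimality system is governed by $T(x,\mu)=(\nabla f(x)+B^\top\mu,\ b-Bx)$, and $N(T)=\{0\}\times\mathbb R^m$. If its solution set is non-empty and bounded, exactly $m+1$ test points are needed.*

We turn to operators which need many test points. The construction uses an inner point in the sense of [10].

**Lemma 12** *Let $C\subseteq K$ be a non-empty, separable, closed, convex set of even or infinite dimension. After a translation, $0\in C$ and the following hold, where $Y$ is the closed span of $C$ and $\rho=\operatorname{dist}(\cdot,Y)$.*

*(i) Every $p\in X^*$ which is non-negative on $C$ vanishes on $Y$.*

*(ii) There is a continuous linear $J:X\to X^*$ with $(Jx,x)=0$ for all $x$, such that $T=J+\partial\rho$ is a monotone member of $\mathcal P(K)$ with $S=\{0\}$ and $L\cap Y\subseteq N(T)$.*

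**Proof:** Let $(z_k)$ be dense in $C$. Choose $\alpha_k>0$ with $\sum\alpha_k=1$ and $\sum\alpha_k\|z_k\|<\infty$. Moving the point $\sum\alpha_kz_k\in C$ to the origin, we obtain (i).

Take a Markushevich basis of $Y$ (see [7]). This gives a biorthogonal system $e_k\in Y$, $e_k^*\in X^*$, of even or infinite length, whose functionals separate the points of $Y$. For sufficiently small $\beta_k>0$, define

$$Jx=\sum_k\beta_k\big[(e^*_{2k-1},x)\,e^*_{2k}-(e^*_{2k},x)\,e^*_{2k-1}\big].$$

Then $(Jx,x)=0$, and the only $x\in Y$ for which $Jx$ vanishes on $Y$ is $x=0$.

Since $\rho$ is convex and continuous, $T$ is monotone and satisfies our standing assumptions. Every $v\in\partial\rho(x)$ vanishes on $Y$ and satisfies $(v,x)=\rho(x)$. Hence each $d\in L\cap Y$ is a skew direction, with $\Lambda_d(x)=(Jx,d)$.

Clearly $0\in S$. Let $x\in S$, and let $x^*=Jx+v$ be as in Proposition 1(i). Testing with $y=0$ gives $\rho(x)=(x^*,x)\le0$. So $x\in Y$ and $(x^*,x)=0$. It follows that $Jx$ is non-negative on $C$. By (i) it vanishes on $Y$, so $x=0$. ■

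**Theorem 13** *If $K$ is not weakly locally compact, then there is a monotone $T\in\mathcal P(K)$, with a unique solution, such that $\kappa(T)=\infty$.*

**Proof:** We first find a separable, closed, convex set $C\subseteq K$ which is not weakly locally compact. Assume $0\in K$. If some bounded subset of $K$ is not relatively weakly compact, then by the Eberlein–Šmulian theorem it contains a sequence with no weak cluster point. In view of (2), the closed convex hull of this sequence will do.

Otherwise, every closed convex weak neighbourhood of $0$ meets $K$ in an unbounded set. So for each $r\in\mathbb N$ the origin lies in the weak closure of $\{x\in K:\|x\|=r\}$. By Kaplansky's theorem (see [7]), it lies in the weak closure of a countable subset. Let $C$ be the closed convex hull of all these countable sets. Every weak neighbourhood of $0$ in $C$ is then unbounded.

Apply Lemma 12 to $C$, and suppose that the resulting operator has a test set $F$. Define $Q:X\to\mathbb R^F$ by $Qx=((Jx,y))_{y\in F}$. Since $Jx\in T(x)$ for $x\in C$, the set $C_0=C\cap\ker Q$ is contained in $W(F)$, so it is weakly compact.

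By Lemma 12(i), the origin is a relative interior point of $Q(C)$. Hence there are $\delta>0$ and a polytope $P\subseteq C$ such that $Q(P)$ contains the closed $\delta$-ball of the span of $Q(C)$. Given $x\in C$ with $\|Qx\|\le\delta$, choose $z\in P$ with $Qz=-Qx$. Then $(x+z)/2\in C_0$, so $x$ belongs to the weakly compact set $2C_0-P$. This makes $C$ weakly locally compact, a contradiction. ■

## 4 The finite-dimensional case

Let now $K=X=\mathbb R^n$, $n\ge1$, with the Euclidean norm. By Theorem 7, $\kappa(T)\le n+1$ for every $T\in\mathcal P(\mathbb R^n)$. We determine the case of equality, without assuming monotonicity.

Relation (12) below says that the positively homogeneous extension of a certain map $\varphi$ is pseudoaffine, that is, pseudomonotone together with its opposite. Such maps were described by Bianchi, Hadjisavvas and Schaible [1]. In our special case we argue directly from the fundamental theorem of projective geometry: for $n\ge3$, every bijection of the projective space of $\mathbb R^n$ which maps lines onto lines is induced by an invertible matrix.

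**Theorem 14** *Let $T\in\mathcal P(\mathbb R^n)$. Then $\kappa(T)=n+1$ if and only if there are $x_0\in\mathbb R^n$ and an invertible skew-symmetric matrix $J$ such that*

$$T(x)\subseteq\{\lambda J(x-x_0):\lambda>0\},\quad\forall x\in\mathbb R^n.$$

*In particular, $\kappa(T)\le n$ whenever $n$ is odd.*

**Proof:** Suppose that $T$ has this form, with $x_0=0$. Then $(x^*,x-y)$ has the sign of $(Jy,x)$. If $F$ has at most $n$ points, the cone $W(F)=\{x:(Jy,x)\le0,\ \forall y\in F\}$ contains a ray. So $\kappa(T)=n+1$.

Conversely, suppose that $\kappa(T)=n+1$. Assume $0\in S$, so that (7) holds. We first show that for every unit vector $u$ there is a unit vector $d$ with

$$(u,d)=0,\quad\text{and}\quad(y^*,d)\le0\ \text{ whenever }(u,y)>0,\ y^*\in T(y). \tag{11}$$

Let $\Delta$ consist of the $n$ vertices of a simplex in $u^\perp$ containing the unit ball of $u^\perp$. For each $k\in\mathbb N$ the set $F_k=u/k+\Delta$ is not a test set. Hence there are $x_k\notin S$ with $\|x_k\|\ge k$, and $x_k^*\in T(x_k)$, such that $(x_k^*,x_k-y)\le0$ for all $y\in co\,F_k$. Since $x_k\notin S$, we have $x_k^*\ne0$. Write $v_k=x_k^*/\|x_k^*\|=\alpha_ku+w_k$ with $w_k\perp u$. By (7),

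$$0\le(v_k,x_k)\le\min_{y\in co\,F_k}(v_k,y)\le\frac{\alpha_k}k-\|w_k\|.$$

Thus $v_k\to u$ and $(v_k,x_k)\to0$. Passing to a subsequence, let $x_k/\|x_k\|\to d$; then $(u,d)=0$. If $(u,y)>0$, then $(v_k,y-x_k)>0$ for large $k$, so $(y^*,y-x_k)\ge0$ by (1). Dividing by $\|x_k\|$ and passing to the limit, we obtain (11). In particular, $n\ge2$.

Put $H_u=\{y:(u,y)\ge0\}$, and let $d$ be any unit vector satisfying (11). By (7), (11) and Lemma 5(i), $td\in S(H_u)$ for all $t>0$. By Lemma 5(ii), $T(td)$ contains a positive multiple of $u$ whenever $td\notin S$, and so for all large $t$. Proposition 1(ii) then gives $(u,x)\le0$ for every $x\in S$. Since $u$ is arbitrary, $S=\{0\}$. Consequently, $T(d)$ contains a positive multiple of $u$.

Next let the unit vector $d'$ satisfy (11) for $-u$. Both $d$ and $d'$ belong to the convex set $S(u^\perp)$. By Proposition 1(i), $T$ has a value in $\mathbb Ru$ at each point of this set, so $S(u^\perp)\subseteq S(H_u)\cup S(H_{-u})$. The latter two sets are closed, hence some point of the segment $[d,d']$ belongs to both. By Proposition 1(ii), this point lies in $S=\{0\}$. Thus $d'=-d$.

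It follows that (11) determines a unique unit vector $d=\varphi(u)$, and that $\varphi(-u)=-\varphi(u)$. The strict form of (1), applied at the points $\varphi(u)$ and $\varphi(v)$, shows that $(u,\varphi(v))>0$ implies $(v,\varphi(u))<0$. Replacing $u$ by $-u$ and exchanging $u$ and $v$, we get

$$\operatorname{sign}(u,\varphi(v))=-\operatorname{sign}(v,\varphi(u))\quad\text{for all unit vectors }u,v. \tag{12}$$

If $u$ is in the span of unit vectors $u_i$, then $\varphi(u)$ is in the span of the $\varphi(u_i)$. Indeed, if a unit vector $v$ is orthogonal to all $\varphi(u_i)$, then by (12) $\varphi(v)$ is orthogonal to all $u_i$, hence to $u$, and so $v\perp\varphi(u)$.

The map $\varphi$ is also onto the unit sphere. Given a unit vector $x$, take an orthonormal basis $v_1,\dots,v_{n-1}$ of $x^\perp$ and a unit vector $u$ orthogonal to all $\varphi(v_i)$. Then $\varphi(u)=\pm x$ by (12), and $\varphi$ is odd.

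These two facts show that $\varphi$ takes bases to bases. It therefore induces a bijection of the projective space which maps lines onto lines. So for $n\ge3$ there is an invertible matrix $B$ with

$$\varphi(u)=\sigma(u)\frac{Bu}{\|Bu\|},\quad\sigma(u)=\pm1.$$

For $n=2$ the same holds with $B$ the rotation by a right angle. Since $(u,\varphi(u))=0$, the matrix $B$ is skew-symmetric. By (12), $\sigma(u)=\sigma(v)$ whenever $(u,Bv)\ne0$. Any two unit vectors $u$ admit a common such $v$, so $\sigma$ is constant, and we may assume $\sigma=1$.

Finally, let $y\ne0$ and $y^*\in T(y)$. By (11), $(By^*,u)=-(y^*,Bu)\ge0$ whenever $(u,y)>0$. Hence $By^*=\lambda y$ with $\lambda\ge0$, and $\lambda>0$ because $y\notin S$. Thus $y^*=\lambda Jy$ with $J=B^{-1}$. In particular $(y^*,y)=0$. The strict form of (1) then shows that no $x^*\in T(0)$ satisfies $(x^*,y)>0$. As $y\neq0$ is arbitrary, $T(0)=\{0\}$. ■

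The operator $T(x)=(1+\|x\|^2)Jx$, with $J$ as above, needs $n+1$ points although $N(T)=\{0\}$. Thus monotonicity cannot be dropped from Theorem 9. Our results do, however, give the worst case over all pseudomonotone operators, on every domain.

**Corollary 15** *Let $K$ be a non-empty, closed, convex subset of a Banach space. Then*

$$\max_{T\in\mathcal P(K)}\kappa(T)=\begin{cases}\infty&\text{if }K\text{ is not weakly locally compact},\\ \ell&\text{if }K\text{ is an affine space of odd finite dimension }\ell,\\ \ell+1&\text{otherwise.}\end{cases}$$

*In each case the maximum is attained by a monotone operator with a unique solution.*

**Proof:** The first case is Theorem 13. The upper bounds in the other two follow from Theorem 14 (after restricting the functionals to $L$) and Theorem 7.

For the lower bounds we combine Theorem 9 with Lemma 12, choosing $C$ as follows. If $\ell$ is even, take $C=x_0+L$ with $x_0\in K$. If $\ell$ is odd and $K$ is not affine, take $C=[x_0,x_1]+L$ with $x_0,x_1\in K$ and $x_1-x_0\notin L$. In both cases $N(T)=L$. If $K$ is affine of odd dimension, take for $C$ a hyperplane of $K$; then $\dim N(T)\ge\ell-1$. ■
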